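# Variance Reduction without Smoothness for Linear Models on Infinite Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction accelerates training with data augmentation when the gradient of each example varies little under perturbation. For linear models, the gain over SGD has been estimated from the variance of the features. With the hinge loss, however, an arbitrarily small perturbation can switch a gradient on and off, and guarantees based on gradient variance give no gain. We determine what can be gained in this case. The error has two parts, one governed by the feature variance and one by the noise in the *margins* at the optimum. For log-concave margin noise, both decay inversely with the number of samples, and neither involves the norm of the examples. For discrete noise, however small, SGD eventually becomes minimax optimal. We give an algorithm with the iteration cost of SGD, and lower bounds on the number of samples that match up to logarithmic factors.

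## 1 Introduction

Training on randomly perturbed copies of $n$ examples amounts to minimizing a finite sum of expectations. For smooth losses and a $\mu$-strongly convex objective, Bietti and Mairal [3] showed that their S-MISO algorithm converges at rate $\sigma_p^2/(\mu N)$ after $N$ samples. Here $\sigma_p^2$ is the part of the gradient variance caused by the perturbations, whereas the rate of SGD involves the total variance. For linear models, they estimate the gain from the features alone [3, Table 2]. If examples have norm $R$ and perturbations have norm $r$, the estimate is about $R^2/r^2$.

This estimate does not refer to the smoothness of the loss. We therefore ask whether it can be achieved for the support vector machine with data augmentation,

$$
\min_{x\in\mathbb R^p}\Big\{F(x):=\frac1n\sum_{i=1}^n \mathbb E\big[(1+\langle x,a_i+\zeta_i\rangle)_+\big]+\psi(x)\Big\},\qquad \psi(x):=\frac\mu2\|x\|^2+h(x). \tag{1}
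$$

The vector $a_i$ is the $i$-th example multiplied by minus its label. The perturbation $\zeta_i$ has an unknown law from which we can sample. The penalty $h$ is closed, proper and convex, with a simple proximal operator.

The difficulty comes from examples on the margin. Perturbing such an example switches its subgradient between $0$ and roughly $a_i$. Thus $\sigma_p^2$ can be of order $R^2$ for arbitrarily small $r$.

We show that a second quantity decides the answer: the margin noise $Z_i=\langle x^*,\zeta_i\rangle$ at the minimizer $x^*$. Suppose that $Z_i$ is a log-concave variable of size $s$ plus an arbitrary remainder of size $g$. In the regime specified in Section 4, the minimax error with $N$ perturbed samples is, up to logarithmic factors,

$$
\frac{r^2}{\mu N}+\min\Big\{\frac{ns}{N}+g\sqrt{\frac nN},\ \frac{R^2}{\mu N}\Big\}. \tag{2}
$$

The first term is the rate suggested by the feature variance, and the second entry of the minimum is the rate of SGD. Our algorithm attains the first entry. It splits each loss into a deterministic part with large features and a random part with small features, linked by one scalar per example.

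**Related work.** Variance reduction for clustered or perturbed data was developed in [2, 3, 8]. Zheng and Kwok [25] reduced its memory cost for linear models. Kulunchakov and Mairal [12] obtained accelerated rates, which are the strongest general guarantees we know for this structure. These results need smooth losses. They apply to (1) after smoothing, but the gradient variance remains. Randomized smoothing [6] also retains the full variance. Averaged methods have constants that account for curvature [16], with recent non-asymptotic versions for smooth problems [9]. The number of sampled transformations is studied in [21], again for smooth objectives. When the perturbation law is known, one may instead integrate the loss or a surrogate [5, 15].

Several of our tools are borrowed. The deterministic part is handled by a primal-dual coordinate step in the style of [1, 20, 24], and we bound its expected gap by a martingale argument as in [1]. The primal step is dual averaging [23] with a prediction [17]. The splitting is related to the variational formula for conditional value-at-risk [18]. The scalar step-size rule is a one-dimensional online Newton step [7], close to Kesten's rule [10]. Deriving fast rates from a second-order regret bound follows [11]. To our knowledge, the use of the splitting for variance reduction, the resulting rates, and the characterization (2) are new.

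**Paper organization.** Section 2 presents the algorithm and Section 3 its convergence analysis. Section 4 gives the lower bound. Appendix A treats other losses, and Appendices B and C contain the proofs.

## 2 The Splitting Algorithm for the Hinge Loss

We say that a real random variable $X$ has *scale* $c\ge0$ if $\mathbb P(|X|>tc)\le e^{1-t}$ for all $t\geq0$. This holds if $|X|\le c$, or if $X$ is centered and log-concave with variance at most $c^2$ [14]. We always assume:

- (A1) **bounded examples**: $\|a_i\|\le R$ for all $i$;
- (A2) **feature variance**: $\frac1n\sum_i\mathbb E\|\zeta_i\|^2\le r^2$.

Our faster rate uses two more assumptions:

- (A3) **margin noise**: possibly on a larger probability space, $Z_i=X_i+H_i$, where $X_i$ is centered and log-concave with variance at most $s^2$, and $H_i$ has scale $g$. The two terms may be dependent, and either may vanish;
- (A4) **directional noise**: there are matrices $\Sigma_i\succeq0$ with $\frac1n\sum_i\Sigma_i\preceq\nu^2I$ such that $\langle w,\zeta_i\rangle$ has scale $\|w\|_{\Sigma_i}:=(w^\top\Sigma_iw)^{1/2}$ for every $w$.

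**Complexity results.** Table 1 compares our guarantees with earlier ones. In our bounds, $R$ appears only in the term $\sqrt{nR^2/(\mu\epsilon)}$, which is the accelerated complexity of primal-dual methods without perturbations [20].

*Table 1: Iterations needed to reach expected error $\epsilon$ on (1), for perturbed features of norm $O(R)$. The gradient variance $\sigma_p^2$ may be of order $R^2$ for arbitrarily small $r$. The notation $\tilde O$ hides logarithms.*

| Method | Iteration complexity |
|---|---|
| SGD [13] | $O\big(\frac{R^2}{\mu\epsilon}\big)$ |
| S-MISO [3], smoothed loss | $\tilde O\big(n+\frac{R^2}{\mu\epsilon}\big)$ |
| Accelerated SVRG [12], smoothed loss | $\tilde O\Big(n+\sqrt{\frac{nR^2}{\mu\epsilon}}\Big)+O\Big(\frac{\sigma_p^2}{\mu\epsilon}\Big)$ |
| Algorithm 1, if $\lvert Z_i\rvert\le g$ | $O\Big(n+\sqrt{\frac{nR^2}{\mu\epsilon}}+\frac{r^2}{\mu\epsilon}+\frac{ng^2}{\epsilon^2}\Big)$ |
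| Algorithm 1, under (A3) and (A4) | $\tilde O\Big(n+\sqrt{\frac{nR^2}{\mu\epsilon}}+\frac{r^2+n\nu^2}{\mu\epsilon}+\frac{ns}{\epsilon}+\frac{ng^2}{\epsilon^2}\Big)$ |

**Motivation from application cases.** Table 2 gives the parameters for the direct feature perturbations considered in [3]. The Dropout row uses Hoeffding's inequality and Sakhanenko's coupling [19]. The latter implies that a sum of $p$ independent centered variables bounded by $M$ can be written as a Gaussian of the same variance plus a remainder $H$ with $\mathbb E e^{c|H|/M}\le1+\sqrt p$, for a universal $c>0$.

*Table 2: Valid parameters, up to universal constants, with $A=\max_{i,j}|a_{ij}|$.*

| Perturbation | $r$ | $s$ | $g$ | $\nu$ |
|---|---|---|---|---|
| Clusters of radius $R_c$ | $R_c$ | $0$ | $R_c\lVert x^*\rVert$ | not needed |
| Centered log-concave noise with covariance $\alpha^2I$ | $\alpha\sqrt p$ | $\alpha\lVert x^*\rVert$ | $0$ | $\alpha$ |
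| Rescaling by $\mathcal U(1-w,1+w)$ | $wR$ | $w\max_i\lvert\langle x^*,a_i\rangle\rvert$ | $0$ | $w\lVert\frac1n\sum_ia_ia_i^\top\rVert^{1/2}$ |
| Dropout with rate $\delta\le1/2$ | $\sqrt\delta R$ | $\sqrt\delta A\lVert x^*\rVert$ | $A\lVert x^*\rVert_\infty\log(2p)$ | $A$ |

When $h=0$, we have $\|x^*\|^2\le2/\mu$ because $F(0)=1$. Consider the second row with $r\le R$ and $\mu=R^2/n$. If $p\ge nR^2/r^2$, our bound is $\tilde O(r^2/(\mu N))$ after $R^2/r^2$ passes over the data. The full gain $R^2/r^2$ is then attained, up to logarithms, with no smoothness.

**Description of the algorithm.** Let $u_i(x)=1+\langle x,a_i\rangle$. For a vector of *offsets* $v\in\mathbb R^n$, define

$$
\Phi(x,v):=\psi(x)+\frac1n\sum_{i=1}^n\Big[(u_i(x)-v_i)_++\mathbb E(v_i+\langle x,\zeta_i\rangle)_+\Big].
$$

The first term in the bracket is deterministic, and the second does not involve $a_i$. The next lemma shows that offsets of the size of the margin noise suffice.

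**Lemma 1 (Splitting).** *We have $F(x)\le\Phi(x,v)$ for all $x$ and $v$. If $v_i^*$ is the projection of $u_i(x^*)$ on a closed interval $I_i$, then*

$$
\Phi(x^*,v^*)-F(x^*)\le\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{dist}(-Z_i,I_i).
$$

We dualize only the deterministic terms, so that $\Phi(x,v)=\max_{y\in[0,1]^n}\mathcal L(x,v,y)$ with

$$
\mathcal L(x,v,y):=\psi(x)+\frac1n\sum_{i=1}^n\Big[y_i(u_i(x)-v_i)+\mathbb E(v_i+\langle x,\zeta_i\rangle)_+\Big].
$$

Algorithm 1 solves this saddle-point problem. Computing perturbed features may be expensive, so each of its $T$ iterations draws a perturbation only with probability $\chi$. The expected number of samples is $N=\chi T$.

> **Algorithm 1: Primal-dual splitting for perturbed linear models**
>
> **Input:** $T$, $\chi\in(0,1]$, $\beta_0>0$, $\gamma\ge0$. Let $\eta=\mu/(8R^2)$ and $\Lambda_t=t(t+1)/2$.
>
> Initialize $z=q=0$ in $\mathbb R^p$, and $y_i=v_i=0$, $\beta_i=\beta_0$ for all $i$.
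>
> **For** $t=1,\dots,T$:
>
> 1. Set $x_t=\mathrm{prox}_{h/\mu}\big(-(z+tq)/(\mu\Lambda_t)\big)$.
> 2. Draw $i=i_t$ uniformly, and find the scalars $(\bar y,\bar v,\bar\theta)$ such that
> $$\bar y=\Pi_{[0,1]}\big(y_i+\eta t(u_i(x_t)-\bar v)\big),\qquad \bar v=v_i-\frac t{\beta_i}(\bar\theta-\bar y),\qquad\bar\theta\in\partial(\cdot)_+(\bar v). \tag{3}$$
> 3. With probability $\chi$, draw a fresh copy $\zeta$ of $\zeta_i$, let $\theta=\mathbf 1\{\bar v+\langle x_t,\zeta\rangle>0\}$, and set $m_t=(\theta-\bar\theta)/\chi$ and $\hat\zeta_t=\theta\zeta/\chi$. Otherwise set $m_t=0$ and $\hat\zeta_t=0$.
> 4. Let $d_t=\bar y-y_i$ and $G_t=q+d_ta_i+\hat\zeta_t$. Update, in this order,
> $$z\leftarrow z+tG_t,\quad q\leftarrow q+\frac{d_t}na_i,\quad y_i\leftarrow\bar y,\quad\beta_i\leftarrow\beta_i+\gamma tm_t^2,\quad v_i\leftarrow\bar v-\frac{tm_t}{\beta_i}.$$
>
> **Output:** $\bar x_T=\Lambda_T^{-1}\sum_{t\le T}t\,x_t$.

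After eliminating $\bar y$, system (3) is the optimality condition of a strongly convex, piecewise quadratic function of $\bar v$ with at most three breakpoints. It has a unique solution, which is found in constant time.

Informally, $y_i$ estimates the probability that a copy of example $i$ has positive loss, and $v_i$ tracks the corresponding quantile of the margin noise. The value $\bar\theta$ is a prediction of $\theta$. The inverse step-size $\beta_i$ grows only when this prediction is wrong.

**Relationship with S-MISO and memory requirements.** S-MISO stores one vector per example, and each random change of slope moves its iterate along $a_i$. In Algorithm 1, the random slope $\theta$ multiplies only the small vector $\zeta$, and its other effects pass through the scalar $v_i$. Besides the dataset, the method stores three scalars per example and a few vectors. An iteration costs $O(p)$ operations and one proximal step.

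**Limitations.** The parameters depend on the horizon and on upper bounds for the noise levels. Our lower bound concerns the number of samples, and we do not claim that the deterministic term in Table 1 is optimal. We also leave open whether the term in $\nu$ is necessary when $\nu^2\gg\mu\max\{s,g\}$.

## 3 Convergence Analysis

Let $\mathcal F_{t-1}$ be the history before iteration $t$. A superscript $t$ on $y$ or $\beta$ denotes its value after iteration $t$. Let $\bar y^t,\bar v^t,\bar\theta^t\in\mathbb R^n$ collect the solutions of (3) for all $i$. These vectors are $\mathcal F_{t-1}$-measurable, and the algorithm computes only one coordinate of each. We study

$$
\mathcal G_T:=\frac1{\Lambda_T}\,\mathbb E\max_{y\in[0,1]^n}\sum_{t=1}^Tt\big(\mathcal L(x_t,\bar v^t,y)-F(x^*)\big).
$$

Lemma 1 and the convexity of $\mathcal L$ in $(x,v)$ give $\mathbb E[F(\bar x_T)-F(x^*)]\le\mathcal G_T$.

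**Proposition 2 (Bound on $\mathcal G_T$).** *For every fixed $v^*\in\mathbb R^n$,*

$$
\mathcal G_T\le\frac{24nR^2}{\mu T^2}+\frac{4r^2}{\mu N}+\Phi(x^*,v^*)-F(x^*)+\frac{\beta_0\|v^*\|^2+A_T+B_T}{2\Lambda_T},
$$

*where*

$$
A_T=\mathbb E\sum_{t=1}^T\frac{t^2m_t^2}{\beta^t_{i_t}},\qquad B_T=\gamma\,\mathbb E\sum_{t=1}^Tt\,m_t^2(\bar v^t_{i_t}-v^*_{i_t})^2 .
$$

The choice $\gamma=0$ gives a first result, which needs only (A1) and (A2).

**Theorem 3 (Arbitrary perturbations).** *Fix $g>0$, and take $\gamma=0$ and $\beta_0=T^2/(g\sqrt{nN})$. Then*

$$
\mathbb E[F(\bar x_T)-F(x^*)]\le\frac{24nR^2}{\mu T^2}+\frac{4r^2}{\mu N}+2g\sqrt{\frac nN}+\frac1n\sum_{i=1}^n\mathbb E(|Z_i|-g)_+ .
$$

The last term vanishes if $|Z_i|\le g$. The margin noise is measured only at the optimum, and the perturbations need not be centered.

**A faster rate for regular margin noise.** By optimality of $x^*$, there are measurable selections $\alpha_i=\alpha_i(\zeta_i)\in\partial(\cdot)_+(u_i(x^*)+Z_i)$ such that $x^*$ minimizes

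$$
x\mapsto\psi(x)+\frac1n\sum_i\mathbb E\big[\alpha_i(u_i(x)+\langle x,\zeta_i\rangle)\big].
$$

This function is $\mu$-strongly convex, and its minimum is $F(x^*)$. Let $y_i^*=\mathbb E\alpha_i$ and, for a scalar $w$, define

$$
D_i(x,w):=\mathbb E[W_+-\alpha_iW]\ge0,\qquad W=w+\langle x,\zeta_i\rangle .
$$

Adding $\frac1n\sum_iD_i(x,v_i)$ to the function above gives exactly $\mathcal L(x,v,y^*)$. Hence

$$
\mathcal L(x,v,y^*)-F(x^*)\ge\frac\mu2\|x-x^*\|^2+\frac1n\sum_{i=1}^nD_i(x,v_i). \tag{4}
$$

The next lemma is the key step. It shows that wherever the slope is hard to predict, the perturbation also creates curvature.

**Lemma 4 (Curvature controls the noise).** *Assume (A3) and (A4). Let $T\ge2$ and $\ell=2\log T$. There is a vector $v^*$ with*

$$
|v_i^*|\le2\ell(s+g),\qquad\Phi(x^*,v^*)-F(x^*)\le\frac{2s}T+\frac{3g}{T^2},
$$

*such that the following holds for all $i$, $x\in\mathbb R^p$, $w\in\mathbb R$ and $\bar\theta\in\partial(\cdot)_+(w)$. With $\theta=\mathbf 1\{w+\langle x,\zeta_i\rangle>0\}$ and a universal constant $C_0\ge1$,*

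$$
\mathbb P(\theta\ne\bar\theta)\,(w-v_i^*)^2\le C_0\Big[\ell^2s\,D_i(x,w)+\ell^4\big(g^2+\|x-x^*\|_{\Sigma_i}^2\big)+\frac{s^2}T\Big].
$$

Together with (4), this lets us absorb $B_T$ into $\mathcal G_T$.

**Theorem 5 (Regular margin noise).** *Assume (A1)–(A4), $n\le N\le T$ and $T\ge2$, and let $\ell=2\log T$. Choose $S>0$ with $S\ge C_0(\ell^2s+2\ell^4\nu^2/\mu)$, and take $\beta_0=1/S$ and $\gamma=\chi/S$. Then, for a universal constant $C$,*

$$
\mathbb E[F(\bar x_T)-F(x^*)]\le\frac{48nR^2}{\mu T^2}+\frac{8r^2}{\mu N}+C\Big(\frac{nS\ell}N+\frac{\ell^4g^2}S\Big).
$$

**Choice of parameters.** Taking $S=C_0(\ell^2s+2\ell^4\nu^2/\mu)+\ell^{3/2}g\sqrt{N/n}$ gives an error of

$$
O\Big(\frac{nR^2}{\mu T^2}+\frac{r^2}{\mu N}+\frac{n(\ell^3s+\ell^5\nu^2/\mu)}N+\ell^{5/2}g\sqrt{\frac nN}\Big). \tag{5}
$$

The choice $\chi=1$ yields Table 1. When samples are the main cost, one can take $T=\lceil\max\{N,R\sqrt{nN}/r\}\rceil$, which makes the first term of (5) no larger than the second.

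## 4 Lower Bounds

We now allow any algorithm that knows the $a_i$, chooses adaptively which example to perturb, and observes the perturbations in full. Its computation is unrestricted.

**Theorem 6 (Minimax lower bound).** *Let $n\ge12$ and $s,g\in[0,1]$, with $\bar s:=\max\{s,g\}>0$. Suppose that*

$$
R^2\ge12\mu,\qquad r^2\ge\mu\bar s^2,\qquad\nu^2=\mu\bar s,\qquad N\ge\max\{n,\ r^2/(\mu\bar s)\}.
$$

*Consider an algorithm that draws at most $N$ perturbations in expectation on every instance. There is an instance in dimension $O(N)$, with $h=0$ and centered perturbations satisfying (A1)–(A4), on which its output $\hat x$ obeys*

$$
\mathbb E[F(\hat x)-F(x^*)]\ge c\Big(\frac{r^2}{\mu N}+\min\Big\{\frac{ns}N+g\sqrt{\frac nN},\ \frac{R^2}{\mu N}\Big\}\Big)
$$

*for a universal $c>0$.*

The condition $r^2\ge\mu\bar s^2$ reflects the bound $\frac1n\sum_i\mathbb EZ_i^2\le2r^2/\mu$, which always holds when $h=0$.

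In this regime, $n\nu^2/(\mu N)\le ns/N+g\sqrt{n/N}$. Moreover, SGD with averaging has error $O((R^2+r^2)/(\mu N))$ [13]. The better of this bound and (5) matches Theorem 6 up to logarithmic factors, which proves (2).

**Log-concave margin noise.** For $g=0$, the constant $R^2/\mu$ of SGD is replaced by $r^2/\mu+\min\{ns,R^2/\mu\}$. When $r\ll R$, the gain $R^2/r^2$ is therefore attainable exactly when $ns\lesssim r^2/\mu$, up to logarithms.

**Discrete margin noise.** For any $g>0$, the minimum in (2) equals $R^2/(\mu N)$ once $N\ge R^4/(\mu^2ng^2)$. From then on, no algorithm improves on SGD by more than a constant factor in the worst case. This holds even for arbitrarily small centered perturbations that take three values.

## A Extension to Other Losses

Suppose that example $i$ has loss $\phi_i(\langle x,a_i+\zeta_i\rangle)$, where

$$
\phi_i(u)=\sum_{k=1}^K\lambda_{ik}(b_{ik}+\varsigma_{ik}u)_+,\qquad\lambda_{ik}\ge0,\quad\sum_k\lambda_{ik}=1,\quad\varsigma_{ik}\in\{-1,1\}.
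$$

Up to scaling, this covers the absolute, quantile and $\varepsilon$-insensitive losses. It also approximates the logistic loss uniformly within $\epsilon$ with $K=O(\epsilon^{-1/2}\log(1/\epsilon))$. For this, interpolate $\log(1+e^u)$ with step $\sqrt\epsilon$ on $|u|\le\log(1/\epsilon)$, and extend with slopes $0$ and $1$.

Keep a triple $(y_{ik},v_{ik},\beta_{ik})$ for each piece. When $i$ is drawn, perform the scalar updates of Algorithm 1 for each $k$, with $(b_{ik},\varsigma_{ik}a_i,\varsigma_{ik}\zeta)$ in place of $(1,a_i,\zeta)$. All pieces share the same coin and the same sample in step 3. In the vector updates, use

$$
d_t=\sum_k\lambda_{ik}\varsigma_{ik}(\bar y_{k}-y_{ik}),\qquad\theta=\sum_k\lambda_{ik}\varsigma_{ik}\theta_k .
$$

An iteration now costs $O(p+K)$.

**Proposition A.1.** *Theorems 3 and 5 hold for this variant with the same constants, independently of $K$.*

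*Proof.* Use the inner product $\sum_{i,k}\lambda_{ik}y_{ik}y'_{ik}$ for dual variables and offsets. The bounds (6) and (7) below rely on $\|y\|^2\le n$, on $|\theta|\le1$, and on $d_t^2\le\|y^t-y^{t-1}\|^2$. These remain true, the last by Jensen's inequality. Inequality (8) and the proofs of Lemmas 1 and 4 concern one hinge at a time. They do not use the value of its intercept, and their assumptions are invariant under $\zeta_i\mapsto-\zeta_i$. We apply them to each piece and sum with weights $\lambda_{ik}$. The same weighted sum applies to the bounds on $A_T$ and $B_T$. ∎

## B Proofs of the Upper Bounds (Sections 2 and 3)

### B.1 Proof of Lemma 1 (Splitting)

The first claim is the subadditivity of $(\cdot)_+$. For the second, drop the index, write $I=[v_-,v_+]$ and $u=u_i(x^*)$, and let

$$
E=(u-v^*)_++(v^*+Z)_+-(u+Z)_+ .
$$

If $u\in I$, then $E=0$. If $u<v_-$, then $E\le(v_-+Z)_+$. If $u>v_+$, the inequality $(u+Z)_+\ge u+Z$ gives $E\le(-Z-v_+)_+$. In each case $E\le\mathrm{dist}(-Z,I)$. ∎

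### B.2 Proof of Proposition 2 (Bound on $\mathcal G_T$)

Since $\Phi(x^*,v^*)\ge\mathcal L(x^*,v^*,\bar y^t)$, we have

$$
\mathcal L(x_t,\bar v^t,y)-\Phi(x^*,v^*)\le\frac1n\langle y-\bar y^t,u(x_t)-\bar v^t\rangle+\big[\mathcal L(x_t,\bar v^t,\bar y^t)-\mathcal L(x^*,v^*,\bar y^t)\big].
$$

Before iteration $t$, the vector $q$ equals $q_{t-1}=\frac1n\sum_iy_i^{t-1}a_i$. Let $\mathbf e_i$ denote the coordinate vectors. Given $\mathcal F_{t-1}$, the pair $\big(G_t,(\bar\theta^t_{i_t}-\bar y^t_{i_t}+m_t)\mathbf e_{i_t}\big)$ is then an unbiased subgradient of $\mathcal L(\cdot,\cdot,\bar y^t)-\psi$ at $(x_t,\bar v^t)$. The bracket is therefore at most

$$
\mathbb E\big[\langle G_t,x_t-x^*\rangle+\psi(x_t)-\psi(x^*)+(\bar\theta^t_{i_t}-\bar y^t_{i_t}+m_t)(\bar v^t_{i_t}-v^*_{i_t})\ \big|\ \mathcal F_{t-1}\big].
$$

We bound the contributions of $x$, $y$ and $v$ in turn. Let $Q=\mathbb E\sum_t\|y^t-y^{t-1}\|^2$.

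**Contribution of $x$.** Let $M_t(x)=\sum_{k\le t}k(\langle G_k,x\rangle+\psi(x))$, with $M_0=0$. The point $x_t$ minimizes $M_t-t\langle G_t-q_{t-1},\cdot\rangle$, which is $\mu\Lambda_t$-strongly convex. Hence, for all $x$,

$$
M_t(x)\ge M_t(x_t)+t\langle G_t-q_{t-1},x-x_t\rangle+\frac{\mu\Lambda_t}2\|x-x_t\|^2\ge M_t(x_t)-\frac{\|G_t-q_{t-1}\|^2}\mu,
$$

where we used $t^2\le2\Lambda_t$. Also, $M_t(x_t)\ge\min M_{t-1}+t(\langle G_t,x_t\rangle+\psi(x_t))$. Sum over $t$ and use $\min M_T\le M_T(x^*)$. Since $G_t-q_{t-1}=d_ta_{i_t}+\hat\zeta_t$ and $\mathbb E\|\hat\zeta_t\|^2\le r^2/\chi$, we obtain

$$
\mathbb E\sum_tt\big(\langle G_t,x_t-x^*\rangle+\psi(x_t)-\psi(x^*)\big)\le\frac{2R^2Q}\mu+\frac{2Tr^2}{\mu\chi}. \tag{6}
$$

**Contribution of $y$.** Let $\bar d^t=(\bar y^t-y^{t-1})/n=\mathbb E[y^t-y^{t-1}\mid\mathcal F_{t-1}]$. The projection in (3) gives, for all $y\in[0,1]^n$,

$$
\frac{\eta t}n\langle y-\bar y^t,u(x_t)-\bar v^t\rangle\le\langle y,\bar d^t\rangle-\langle\bar y^t,\bar d^t\rangle .
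$$

Write $\sum_t\bar d^t=y^T+\mathcal M$. Here $\mathcal M$ is a sum of martingale differences, and $\mathbb E\|\mathcal M\|^2\le Q$. Since $\|y\|^2\le n$, we have, simultaneously for all $y$,

$$
\langle y,y^T+\mathcal M\rangle\le\frac{3n}2+\frac12\|y^T\|^2+\frac14\|\mathcal M\|^2 .
$$

Moreover,

$$
\mathbb E\sum_t\langle\bar y^t,\bar d^t\rangle=\mathbb E\sum_t\langle y^t,y^t-y^{t-1}\rangle=\frac12\mathbb E\|y^T\|^2+\frac Q2 .
$$

With $1/\eta=8R^2/\mu$, this yields

$$
\mathbb E\max_y\sum_t\frac tn\langle y-\bar y^t,u(x_t)-\bar v^t\rangle\le\frac{12nR^2}\mu-\frac{2R^2Q}\mu . \tag{7}
$$

**Contribution of $v$.** Consider a visit to example $i$ at time $t$, which changes $(v,\beta)$ into $(v',\beta')$. We have $t(\bar\theta-\bar y)=\beta(v-\bar v)$ and $tm_t=\beta'(\bar v-v')$. Therefore

$$
\begin{aligned}
t(\bar\theta-\bar y)(\bar v-v_i^*)&\le\tfrac\beta2\big[(v-v_i^*)^2-(\bar v-v_i^*)^2\big],\\
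tm_t(\bar v-v_i^*)&=\tfrac{\beta'}2\big[(\bar v-v_i^*)^2-(v'-v_i^*)^2\big]+\tfrac{t^2m_t^2}{2\beta'} .
\end{aligned}
$$

Add these two lines, use $\beta'-\beta=\gamma tm_t^2$, and telescope over the visits to each example. This gives

$$
\mathbb E\sum_tt(\bar\theta^t_{i_t}-\bar y^t_{i_t}+m_t)(\bar v^t_{i_t}-v^*_{i_t})\le\tfrac12\big(\beta_0\|v^*\|^2+A_T+B_T\big). \tag{8}
$$

When we add (6), (7) and (8), the terms in $Q$ cancel. Dividing by $\Lambda_T\ge T^2/2$ concludes the proof. ∎

### B.3 Proof of Theorem 3 (Arbitrary perturbations)

Apply Lemma 1 with $I_i=[-g,g]$, so that $\|v^*\|^2\le ng^2$. We have $B_T=0$, and $A_T\le T^3/(\chi\beta_0)$ because $\mathbb Em_t^2\le1/\chi$. For the stated $\beta_0$, both $\beta_0ng^2$ and $T^3/(\chi\beta_0)$ equal $T^2g\sqrt{n/N}$. The result follows from Proposition 2. ∎

### B.4 Proof of Lemma 4 (Curvature controls the noise)

We use three standard facts. Let $X$ be a non-degenerate centered log-concave variable with variance at most $s^2$, and let $\pi(t)=\min\{\mathbb P(X\le t),\mathbb P(X\ge t)\}$.

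- (L1) $X$ has scale $s$, and $\pi(0)\ge1/e$ [14, Section 5].
- (L2) Both tail functions of $X$ are log-concave [14, Section 5], and hence so is $\pi$.
- (L3) The density of $X$ is at least $\pi/(\sqrt3\,s)$ almost everywhere [4, Proposition 4.1].

Below, $C$ denotes universal constants. Drop the index $i$ and let $u=u_i(x^*)$. Since (A3) is invariant under a change of sign, we may write $-Z=X+H$.

**Choice of $v^*$.** Let $J=[j_-,j_+]$, where $\mathbb P(X<j_-)=\mathbb P(X>j_+)=e^{-\ell}=T^{-2}$. If $X=0$, let $J=\{0\}$. Since $\ell\ge1$, fact (L1) gives $0\in J$ and $|j_\pm|\le(\ell+1)s$.

Let $v^*$ be the projection of $u$ on $I=[j_--\ell g,\ j_++\ell g]$. Then $|v^*|\le2\ell(s+g)$, and

$$
\mathbb E\,\mathrm{dist}(-Z,I)\le\mathbb E\big[|X|\mathbf 1\{X\notin J\}\big]+\mathbb E(|H|-\ell g)_+\le\frac{\sqrt2s}T+\frac{eg}{T^2}.
$$

With Lemma 1, this proves the first two claims.

**Reduction.** Let $v^\circ$ be the projection of $u$ on $J$. Set $\Delta=|w-v^\circ|$ and $P=\mathbb P(\theta\ne\bar\theta)$. Since $|v^*-v^\circ|\le\ell g$, it suffices to bound $P\Delta^2$. Define

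$$
U=|H|+|\langle x-x^*,\zeta\rangle|,\qquad\varrho=g+\|x-x^*\|_\Sigma .
$$

Then $\mathbb P(U>t\varrho)\le2e^{1-t}$ and $\mathbb EU^2\le C\varrho^2$. Both $Z$ and $\langle x,\zeta\rangle$ lie within $U$ of $-X$. Hence

$$
\theta\ne\bar\theta\ \text{ implies }\ X\ge w-U\ \text{ if }w>0,\quad\text{and}\quad X\le w+U\ \text{ if }w<0. \tag{9}
$$

Property (9) and the expression $D=\mathbb E[(1-\alpha)W_++\alpha(-W)_+]$ are preserved when all signs are reversed and $\alpha$ is replaced by $1-\alpha$. The case $\Delta=0$ is trivial, so we may assume $w>v^\circ$.

**Case $v^\circ=j_+$.** This case includes $X=0$. Here $w>0$, and by (9), the event $\theta\neq\bar\theta$ forces $\Delta\le(X-j_+)_++U$. Thus

$$
P\Delta^2\le2\,\mathbb E\big[X^2\mathbf 1\{X>j_+\}\big]+2\,\mathbb EU^2\le C(s^2/T+\varrho^2),
$$

by the Cauchy–Schwarz inequality and $\mathbb EX^4\le Cs^4$.

**Case $v^\circ<j_+$.** Now $X$ is non-degenerate, $u\le v^\circ$, and $\pi(v^\circ)\ge e^{-\ell}$. Let $\tau=\Delta/(5\ell)$. If $\tau<\ell\varrho$, then $P\Delta^2\le25\ell^4\varrho^2$ and we are done.

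Otherwise, let $P_U=\mathbb P(U>\tau)$. Markov's inequality and the monotonicity of $te^{-t}$ on $[1,\infty)$ give

$$
\tau^2P_U\le C\varrho^2,\qquad\tau P_U\le2e\,\ell\varrho\,T^{-2}. \tag{10}
$$

Let $\pi^\circ$ be the maximum of $\pi$ on $[w-\tau,w+\tau]$, attained at $t^\circ$. We claim that

$$
P\le e\,\pi^\circ+P_U. \tag{11}
$$

If $|w|\le\tau$, this follows from $\pi^\circ\ge\pi(0)\ge1/e$. If $w>\tau$, then (9) gives $P\le\mathbb P(X\ge w-\tau)+P_U$. Since $\mathbb P(X\le w-\tau)\ge1/e$, we have $\mathbb P(X\ge w-\tau)\le e\,\pi(w-\tau)$, as required. The case $w<-\tau$ is symmetric.

We next bound $D$ from below. Every $t\in K:=[w-3\tau,w-2\tau]$ can be written as $\lambda v^\circ+(1-\lambda)t^\circ$, with

$$
0<\lambda\le\frac{4\tau}{\Delta-\tau}\le\frac1\ell .
$$

By (L2), $\pi(t)\ge e^{-\ell\lambda}(\pi^\circ)^{1-\lambda}\ge\pi^\circ/e$. Fact (L3) then gives $\mathbb P(X\in K)\ge\tau\pi^\circ/(\sqrt3\,es)$.

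On the event $\{X\in K,\ U\le\tau\}$, we have

$$
u+Z\le v^\circ-X+U\le-\Delta+4\tau<0,\qquad W\ge w-X-U\ge\tau .
$$

On this event, therefore, $\alpha=0$ and $W_+-\alpha W\ge\tau$. It follows that $D\ge\tau(\mathbb P(X\in K)-P_U)$, and so

$$
\tau^2\pi^\circ\le\sqrt3\,es\,(D+\tau P_U). \tag{12}
$$

Combining (10), (11) and (12) with $\Delta=5\ell\tau$ gives

$$
P\Delta^2\le C\big(\ell^2sD+\ell^3s\varrho\,T^{-2}+\ell^2\varrho^2\big).
$$

Finally, $2\ell^3s\varrho T^{-2}\le\ell^4\varrho^2+\ell^2s^2T^{-4}\le\ell^4\varrho^2+s^2/T$, since $\ell\le T$. ∎

### B.5 Proof of Theorem 5 (Regular margin noise)

Apply Proposition 2 with the vector $v^*$ of Lemma 4, and let $E=nS\ell/N+\ell^4g^2/S$. We have $\ell s\le S$, $n\le N\le T$, and $2g\sqrt{n/N}\le E$. Hence

$$
\Phi(x^*,v^*)-F(x^*)+\frac{\beta_0\|v^*\|^2}{2\Lambda_T}\le\frac{2s}T+\frac{3g}{T^2}+\frac{8n\ell^2(s^2+g^2)}{ST^2}\le CE .
$$

**Bound on $A_T$.** At each visit, $t^2m_t^2/\beta'\le(T/\gamma)(\beta'-\beta)/\beta'\le(T/\gamma)\log(\beta'/\beta)$. Also $\beta_i^T/\beta_0\le1+\Lambda_T/\chi\le1+T^3\le e^{2\ell}$. Therefore $A_T\le2nTS\ell/\chi$, and $A_T/(2\Lambda_T)\le2E$.

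**Bound on $B_T$.** Given $\mathcal F_{t-1}$ and $i_t$, the expectation of $\gamma m_t^2$ is at most $\mathbb P(\theta\ne\bar\theta)/S$. Averaging Lemma 4 over $i_t$, and using (A4) and the lower bound on $S$, gives

$$
\mathbb E\big[\gamma m_t^2(\bar v^t_{i_t}-v^*_{i_t})^2\mid\mathcal F_{t-1}\big]\le\frac1n\sum_iD_i(x_t,\bar v_i^t)+\frac\mu2\|x_t-x^*\|^2+\frac{C_0}S\Big(\ell^4g^2+\frac{s^2}T\Big).
$$

By (4), the right side is at most $\mathcal L(x_t,\bar v^t,y^*)-F(x^*)+CE$. Since $y^*\in[0,1]^n$, we obtain $B_T/(2\Lambda_T)\le\mathcal G_T/2+CE$.

Proposition 2 now reads

$$
\mathcal G_T\le\frac{24nR^2}{\mu T^2}+\frac{4r^2}{\mu N}+\frac{\mathcal G_T}2+CE .
$$

Each iteration moves an offset by at most $2T/(\chi\beta_0)$. Thus $B_T$ is finite, and so is $\mathcal G_T$. Rearranging completes the proof. ∎

## C Proof of the Lower Bound (Section 4)

We construct three families of instances, one for each noise term in (2). The maximum of the three bounds proves Theorem 6, since $\min\{A+B,M\}\le\min\{A,M\}+\min\{B,M\}$.

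### C.1 A testing lemma

The following is Assouad's argument [22], adapted to sequential sampling.

**Lemma C.1.** *Consider instances indexed by $\omega\in\{-1,1\}^d$ that share the vectors $a_i$. Let $P_{i,\omega}$ be the law of $\zeta_i$, and let $\omega^j$ be $\omega$ with its $j$-th sign reversed. Suppose that $\sum_j\mathrm{KL}(P_{i,\omega}\|P_{i,\omega^j})\le d/(2N)$ for all $i$ and $\omega$. Then, for some $\omega$, the expected number of $j\in\{1,\dots,d\}$ with $\omega_j\hat x_j\ge0$ is at least $d/4$.*

*Proof.* Let $\mathbb P_\omega$ be the law of the whole run. By the chain rule and the bound on the expected number of samples, $\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le d/2$. Pinsker's and Jensen's inequalities give $\frac1d\sum_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le1/2$. It remains to average

$$
\mathbb P_\omega(\omega_j\hat x_j\ge0)+\mathbb P_{\omega^j}(\omega_j\hat x_j\le0)\ge1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})
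$$

over $j$ and $\omega$. ∎

### C.2 Common construction

Index the coordinates from $0$, and let $\vartheta=2\sqrt\mu\,x_0$. Each instance contains $\lceil n/2\rceil$ unperturbed examples equal to $-2\sqrt\mu\,\mathbf e_0$. Together with the penalty on $x_0$, they contribute

$$
\frac{\lceil n/2\rceil}n(1-\vartheta)_++\frac{\vartheta^2}8\ \ge\ \frac18+\frac{|\vartheta-1|}4,
$$

with equality at $\vartheta=1$.

Each instance also has $k=\lfloor n/12\rfloor\ge n/24$ perturbed examples, whose expected losses will be $3$-Lipschitz in $\vartheta$. No other loss depends on $\vartheta$, and all unspecified examples are zero. Replacing $\vartheta$ by $1$ thus never increases $F$. We may therefore assume $\vartheta=1$, both at $x^*$ and at $\hat x$.

### C.3 The margin terms

Take $d=k$ and $\delta=\sqrt{k/(128N)}\le1/8$. For $j=1,\dots,k$, include the perturbed example

$$
a_j=-2\sqrt\mu(1+b)\,\mathbf e_0+\tfrac R2\,\mathbf e_j,\qquad\zeta_j=2\sqrt\mu\,Z_j\,\mathbf e_0,
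$$

and the unperturbed example $-\frac{\kappa R}2\mathbf e_j$. The constants $b\in(0,1/2]$ and $\kappa\in(0,1)$ are specified below, as is the law of $Z_j$. Note that $\langle x^*,\zeta_j\rangle=Z_j$.

Each $Z_j$ will be centered, with scale $\bar s$ and variance at most $\bar s^2$. The required Lipschitz property then holds. Assumption (A1) follows from $9\mu+R^2/4\le R^2$. Assumptions (A2) and (A4) follow from $\frac kn\cdot4\mu\bar s^2\le\min\{r^2,\nu^2\}$.

With $\lambda=4\mu n/R^2$, the objective at $\vartheta=1$ is a constant plus $\frac1n\sum_jf_j(Rx_j/2)$, where

$$
f_j(w)=\mathbb E(w-b+Z_j)_++(1-\kappa w)_++\tfrac\lambda2w^2 .
$$

In both families, $f_j'(0)$ has sign $\omega_j$. By convexity, each $j$ with $\omega_j\hat x_j\ge0$ then adds at least $(f_j(0)-\min f_j)/n$ to the error.

**Family 1 (three values, $g>0$).** Take $b=g/2$ and $\kappa=1/4$. Let $Z_j$ take each of the values $\pm g$ with probability $1/4+\omega_j\delta$, and the value $0$ otherwise. Then (A3) holds with $X_j=0$.

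For $|w|<g/2$, we have $f_j'(w)=\omega_j\delta+\lambda w$. Hence

$$
f_j(0)-\min f_j\ge\frac\delta2\min\Big\{\frac g2,\frac\delta\lambda\Big\}.
$$

The divergence between the two laws of $Z_j$ is $4\delta\log\frac{1+4\delta}{1-4\delta}\le64\delta^2=d/(2N)$. Lemma C.1 gives an error of at least $c\min\{g\sqrt{n/N},\,R^2/(\mu N)\}$.

**Family 2 (Gaussian, $s>0$).** Let $\mathsf N$ be the standard normal distribution function. Take $b=s/2$ and $\kappa=\mathsf N(-1)$. Let $Z_j$ be centered Gaussian with standard deviation $b/(1-\omega_j\delta)\le s$. Then (A3) holds with $H_j=0$.

The derivative $f_j'(0)=\mathsf N(-1+\omega_j\delta)-\mathsf N(-1)$ has sign $\omega_j$ and magnitude at least $\delta/5$. Moreover, $f_j''\le1/s+\lambda$ on $(-1,1)$. A step of length $\delta/(5(1/s+\lambda))<1$ from the origin shows that

$$
f_j(0)-\min f_j\ge\frac{\delta^2}{50(1/s+\lambda)} .
$$

The two variances have ratio $\varkappa=\big(\frac{1+\delta}{1-\delta}\big)^{\pm2}$. The divergence is therefore $\frac12(\varkappa-1-\log\varkappa)\le(\varkappa-1)^2/(2\varkappa)\le64\delta^2$. Lemma C.1 gives an error of at least $c\min\{ns/N,\,R^2/(\mu N)\}$.

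### C.4 The feature-variance term

**Family 3.** Let $d=\lceil4N\rceil$, and let $\Gamma_0,\dots,\Gamma_d$ be independent standard Gaussians. All $k$ perturbed examples have

$$
a=-2\sqrt\mu\,\mathbf e_0,\qquad\zeta=2\sqrt\mu\,\bar s\,\Gamma_0\mathbf e_0+\frac r{\sqrt d}\sum_{j=1}^d\Big(\Gamma_j+\frac{\omega_j\Gamma_0}{\sqrt d}\Big)\mathbf e_j .
$$

Their expected losses are $2$-Lipschitz in $\vartheta$. The covariance of $\zeta$ has trace at most $6r^2$, and operator norm at most $4\mu\bar s^2+2r^2/d\le5\mu\bar s$. Since $k/n\le1/12$, assumptions (A2) and (A4) hold, and (A1) is clear. Reversing one sign costs a divergence of $2/d$. The sum over $j$ is $2\le d/(2N)$, so Lemma C.1 applies.

Let $x'=(x_1,\dots,x_d)$ and $c_0=k/(n\sqrt{2\pi})$. At $\vartheta=1$, the objective is a constant plus

$$
c_0\sqrt{\Big(\bar s+\frac rd\langle\omega,x'\rangle\Big)^2+\frac{r^2}d\|x'\|^2}+\frac\mu2\|x'\|^2 .
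$$

The square root is the standard deviation of the centered Gaussian $\langle x,\zeta\rangle$. Comparison with $x'=0$ shows that it is at most $\bar s$ at the optimum. Thus (A3) holds, with $H=0$ if $\bar s=s$ and with $X=0$ otherwise.

For fixed $\langle\omega,x'\rangle$, the objective increases with $\|x'\|$. The minimizer therefore has the form $x'=-(\bar s\tau/r)\,\omega$, where $\tau$ minimizes the convex function

$$
c_0\bar s\sqrt{(1-\tau)^2+\tau^2}+\frac{\mu d\bar s^2}{2r^2}\tau^2 .
$$

On $[0,1/4]$, its derivative is at most $-c_0\bar s/2+\mu d\bar s^2\tau/r^2$. The assumption $N\ge r^2/(\mu\bar s)$ ensures that $c_0r^2/(2\mu d\bar s)\le1/4$. Hence $\tau\ge c_0r^2/(2\mu d\bar s)$, that is,

$$
\omega_jx_j^*\le-\frac{c_0r}{2\mu d}\qquad\text{for }j=1,\dots,d .
$$

By strong convexity and Lemma C.1, some $\omega$ satisfies

$$
\mathbb E[F(\hat x)-F(x^*)]\ge\frac\mu2\cdot\frac d4\cdot\Big(\frac{c_0r}{2\mu d}\Big)^2\ge\frac{c\,r^2}{\mu N}.
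$$

This completes the proof of Theorem 6. ∎
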